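\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\key}{\mathsf{F}}
\newcommand{\maj}{\operatorname{maj}}
\allowdisplaybreaks

\begin{document}
\title{Interaction Reduces the Storage Redundancy of PIR Systems\\ by an Unbounded Factor Near Minimum Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether interaction improves the storage-retrieval tradeoff in private information retrieval (PIR) with $K$ messages and $N$ non-colluding databases. Privacy is required for every realization of the messages, and the upload is not charged. In units of one message, write the total storage as $K+\rho$ and the total download as $K-\gamma$. We extend the cut-set bound $\gamma\le(N-1)\rho$ to any number of rounds, and for all $N,K\ge2$ we give explicit two-round zero-error codes that meet it when $0\le\gamma\le K/(2N^3)$. This determines the multiround tradeoff on a segment at the minimum-storage end. In contrast, for fixed $K$ and small $\gamma$, every single-round code needs $\rho=\Omega(\gamma/\log(1/\gamma))$, whether or not it is linear and however many databases it uses. For fixed $K$ and at the end of the segment, a second round thus reduces the redundancy $\rho$ by a factor of $\Omega(N/\log N)$, which is tight up to the logarithm. For two messages and two databases, a code with three-bit messages determines the multiround tradeoff over two thirds of the range of download costs.
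\end{abstract}

\section{Introduction}

In private information retrieval (PIR), a user obtains one of $K$ messages from $N$ databases, and no single database may learn which one \cite{chor}. For long messages and unlimited storage, the minimum download was found by Sun and Jafar \cite{sj}. When the databases together store only one copy of the data, the user has to download all of it \cite{tian}. The storage-retrieval tradeoff describes how much download can be saved with a given amount of redundant storage.

Low-storage PIR was first studied in \cite{shah,fazeli,chan}. Exact results are known when the form of the storage is prescribed, for example as separately MDS-coded \cite{banawan}, uncoded \cite{attia}, or jointly MDS-coded with certain patterns \cite{suntian,xu}. Less is known without such a restriction. Tian \cite{tian} proved a cut-set type bound for arbitrary single-round codes, and further bounds and linear codes appear in \cite{guo}.

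Two works on the case $N=K=2$ are the closest to the present one. Sun and Jafar \cite{multiround} proved that several rounds of queries do not increase the capacity of replicated databases. They also found a multiround, non-linear, $\epsilon$-error code that stores less than any single-round, linear, zero-error code with the same download, and asked which of the three features are needed. Tian, Sun, and Chen \cite{tsc} then showed that non-linearity alone is enough to beat linear codes. This leaves open whether interaction has any value of its own, that is, whether it can beat \emph{all} single-round codes. Interaction is known to help against Byzantine databases \cite{yao}. We know of no such separation for long messages and honest, non-colluding databases.

In this work we show that interaction does help, and that its effect on the redundancy is unbounded. We require privacy for every realization of the messages, so the gain does not come from a database being ignorant of the data. Let $\rho$ be the storage in excess of one copy of the data, and let $\gamma$ be the download saved relative to retrieving everything, both in units of one message. The results are as follows.
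\begin{enumerate}
\item For all $N,K\ge2$ and $0\le\gamma\le K/(2N^3)$, the least redundancy with any number of rounds is exactly $\gamma/(N-1)$, and two rounds suffice. For $N=K=2$ this holds for $0\le\gamma\le1/3$, where the largest possible saving is $1/2$.
\item If $N\ge K$, single-round codes need strictly more redundancy at each of these points with $\gamma>0$, even if they are non-linear and have a vanishing probability of error.
\item At $\gamma=K/(2N^3)$, single-round codes need $\Omega(N/(K\log N))$ times as much redundancy as two-round codes. For $N>K$, the factor there is at most $2(N-1)/(K-1)$.
\end{enumerate}
The unbounded factor concerns the redundancy and not the total storage, and it occurs when the saving is small. We also show that for fixed $K$ and a fixed positive saving, the redundancy stays bounded away from zero however many databases and rounds are used. As in \cite{multiround}, only the download is charged, and the second-round upload grows with the message length.

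In our codes the stored contents are independent except for a single parity check, and each database withholds one bit. One bit of redundancy thus saves $N-1$ bits of download. The messages are quadratic functions of the stored bits, but they become affine once the first-round answers are known. The second-round queries carry the coefficients, which turn out not to depend on the desired message. The quadratic form in the smallest code was suggested by the Mermin--Peres magic square \cite{mermin,peres}, although nothing quantum is used. The single-round converse uses the copy technique of Zhang and Yeung \cite{zy}, which Tian \cite{tian} brought to PIR, and iterates it in the spirit of \cite{matus,dfz}.

\section{Preliminaries}

\subsection{Problem Definition}

The $K\ge2$ messages $W=(W_1,\ldots,W_K)$ are independent and uniform on $\F_2^L$. There are $N\ge2$ databases, and database $n$ holds $S_n=\phi_n(W)\in\F_2^{\alpha_n}$, where $\phi_n$ is an arbitrary function. We write $S=(S_1,\ldots,S_N)$, and $S_{-n}$ for $S$ with $S_n$ removed.

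A user who wants $W_k$ draws a private key $\key$ from a finite alphabet, independently of $W$. Retrieval takes $r$ rounds. In round $t$, the user sends database $n$ a query $Q_{n,t}$, which is a function of $k$, $\key$, and all answers from earlier rounds. The database returns a binary string $A_{n,t}$, which is a function of $S_n$ and $Q_{n,1},\ldots,Q_{n,t}$. The length of this string is determined by these queries and may be zero. The \emph{view} of database $n$ and the \emph{transcript} are
\[
V_n^{[k]}=(Q_{n,t},A_{n,t})_{t\le r},\qquad T^{[k]}=(\key,V_1^{[k]},\ldots,V_N^{[k]}).
\]
The user decodes $W_k$ from $T^{[k]}$. The privacy requirement is
\begin{equation}\label{eq:privacy}
P_{V_n^{[k]}|W=w}=P_{V_n^{[k']}|W=w}\qquad\text{for all }n,k,k',w.
\end{equation}
Let $\beta_n$ be the expected number of bits returned by database $n$. By \eqref{eq:privacy}, it does not depend on $k$.

\begin{defn}
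A pair $(\bar\alpha,\bar\beta)$ is achievable in $r$ rounds if, for every $\epsilon>0$, there is an $r$-round code satisfying \eqref{eq:privacy} whose error probability is at most $\epsilon$ for each $k$, and for which
\[
\sum_n\alpha_n\le NL(\bar\alpha+\epsilon),\qquad \sum_n\beta_n\le NL(\bar\beta+\epsilon).
\]
For $r=\infty$, the code may use any finite number of rounds.
\end{defn}

We mostly describe a pair by its \emph{redundancy} and its \emph{saving},
\[
\rho=N\bar\alpha-K,\qquad \gamma=K-N\bar\beta .
\]
Let $\rho_r(\gamma)$ be the infimum of the redundancies achievable in $r$ rounds with saving $\gamma$. Storing each bit once and downloading everything gives $(\rho,\gamma)=(0,0)$. All codes constructed below have zero error, so they can be combined with this trivial code by space-sharing.

The works \cite{multiround,tsc} ask only that the law of $(V_n^{[k]},S_n)$ be the same for all $k$. For one round this is equivalent to \eqref{eq:privacy}. For several rounds it is weaker, and the code of \cite{multiround} does not satisfy \eqref{eq:privacy}, as its authors observe. Our codes satisfy both conditions, while our multiround outer bounds assume \eqref{eq:privacy}.

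Condition \eqref{eq:privacy} is forced as soon as the weaker condition is imposed on two retrievals made with independent keys. Indeed, put $p_k(w)=\Pr(V_n^{[k]}=v\mid W=w)$. If $\mathbb{E}[p_k(W)p_{k'}(W)]$ is the same for all pairs $(k,k')$, then $\mathbb{E}[(p_k(W)-p_{k'}(W))^2]=0$.

\subsection{Some Relevant Known Results}\label{sec:known}

For single-round codes, Tian \cite{tian} proved that $(N-1)\bar\alpha+\bar\beta\ge K$. In our coordinates this is the \emph{cut-set bound}
\begin{equation}\label{eq:cutset}
\gamma\le(N-1)\rho .
\end{equation}

For $N=K=2$, the least retrieval rate is $\bar\beta=3/4$, with one round or several \cite{sj,multiround}. At that rate, single-round linear codes need $\bar\alpha=3/2$ \cite{multiround}, the single-round non-linear code of \cite{tsc} has $\bar\alpha\approx1.4387$, and all single-round codes obey $\bar\alpha\ge4/3$ \cite{tian}. The multiround code of \cite{multiround} has $\bar\alpha\approx1.344$. These results therefore do not separate one round from several, even under the weaker privacy condition.

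We will use one code of Sun and Tian \cite{suntian}, which has $K+1$ databases and $L=2$. Database $k\le K$ stores $W_k$, and the last database stores $\sum_kW_k$. To retrieve $W_k$, the user picks one of the two bit positions at random, requests it from every database except the $k$-th, and requests the other position from the $k$-th. This achieves $(\rho,\gamma)=(1,(K-1)/2)$. Leaving any further databases empty and space-sharing, we obtain
\begin{equation}\label{eq:suntian}
\rho_1(\gamma)\le\frac{2\gamma}{K-1}\qquad\text{for }N>K\text{ and }0\le\gamma\le\frac{K-1}2 .
\end{equation}

\subsection{Bipartite Graphs without Four-Cycles}

The general code is built on a standard point-line incidence graph.

\begin{lemma}\label{lem:graph}
For every $N\ge2$ there is a simple, connected, $N$-regular bipartite graph with no four-cycle and with $\Delta\le N(2N-1)$ vertices on each side, whose edges split into perfect matchings $E_1,\ldots,E_N$.
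\end{lemma}

\begin{proof}
Take a prime $\pi$ with $N\le\pi<2N$, and let each side be a copy of $\{0,\ldots,N-1\}\times\F_\pi$. Join $(x,y)$ on the left to $(s,t)$ on the right if $y=sx+t$ in $\F_\pi$, and color this edge by $x+s \bmod N$. Every vertex has one edge of each color. There is no four-cycle, because two distinct lines share at most one point. Any connected component has the required properties.
\end{proof}

\section{A Special Case: A Three-Bit Code for Two Messages and Two Databases}\label{sec:special}

We begin with a two-round zero-error code for $N=K=2$ and $L=3$, which stores seven bits and downloads five. Arithmetic is in $\F_2$, and indices are taken modulo $3$.

\medskip\noindent\textit{Storage:}
Database 1 holds $x\in\F_2^3$. Database 2 holds a vector $y\in\F_2^3$ of the same parity as $x$, and one more bit $z$. There are $64$ such states. Put
\[
a_i=x_i+y_i,\qquad b_i=x_{i+1}+y_i,\qquad g=\sum_ia_{i+2}\,y_i,\qquad \maj(y)=y_0y_1+y_1y_2+y_2y_0,
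\]
and associate with a state the messages
\[
W_1=(a,\;z+g),\qquad W_2=(b,\;z+g+\maj(y)).
\]
The vectors $a$ and $b$ have even weight, so each message has three bits. The definitions give
\begin{equation}\label{eq:small}
a_{i+2}=b_{i+1}+y_{i+1}+y_{i+2},\qquad\text{and hence}\qquad g=\sum_ib_{i+1}\,y_i .
\end{equation}
By the first identity, $(a,b)$ determines $y$ up to complementation. The last bits of the two messages add up to $\maj(y)$, which changes under complementation. Thus the messages determine $y$, and then $x$ and $z$. The map from states to message pairs is therefore a bijection, and the encoder is its inverse.

\medskip\noindent\textit{Retrieval:}
The user draws $j\in\{0,1,2\}$ uniformly.
\begin{itemize}
\item In the first round, database 2 is asked for all of $y$ except $y_j$. Database 1 is asked for all of $x$ except $x_j$ if $W_1$ is desired, and for all of $x$ except $x_{j+1}$ if $W_2$ is desired.
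\item In both cases the user now knows $f=a_{j+2}=x_{j+2}+y_{j+2}$. In the second round it sends $f$ to database 2, which returns $z+fy_j$.
\end{itemize}

If $W_1$ is desired, the first round gives $a_{j+1}$ and $a_{j+2}$, and hence $a$. The only unknown term of $g$ is $fy_j$, so the second round gives $z+g$.

If $W_2$ is desired, the first round gives $b_{j+1}$ and $b_{j+2}$, and hence $b$. By \eqref{eq:small}, the bit $g+\maj(y)$ equals $(b_{j+1}+y_{j+1}+y_{j+2})y_j=fy_j$ plus known terms. So the second round again gives the last bit.

\medskip\noindent\textit{Privacy and rates:}
Database 1 receives a uniform index in both cases. For each state and each $j$, the view of database 2 is the same in both cases. Hence \eqref{eq:privacy} holds, and the code achieves
\[
(\bar\alpha,\bar\beta)=(7/6,\,5/6),\qquad\text{that is,}\qquad\rho=\gamma=1/3 .
\]
This meets \eqref{eq:cutset} with equality. At the same retrieval rate, the explicit inner bound of \cite{tsc} gives $\bar\alpha\approx1.27$.

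\section{Main Result}

\subsection{A General Inner Bound}

\begin{thm}\label{thm:inner}
For all $N,K\ge2$ and $0\le\gamma\le K/(2N^3)$, the redundancy $\rho=\gamma/(N-1)$ is achievable by two-round zero-error codes satisfying \eqref{eq:privacy}.
\end{thm}

The theorem follows from a code for two messages of unequal lengths. Fix a graph as in Lemma~\ref{lem:graph}, with left side $J$, right side $I$, and edge set $E$. Write $\partial v$ for the set of edges at a vertex $v$. Fix a spanning tree, let $G$ be the set of edges outside it, and put
\[
\lambda=|G|=(N-2)\Delta+1 .
\]

\begin{lemma}\label{lem:code}
There is a two-round zero-error code satisfying \eqref{eq:privacy} for two messages $M_1$ and $M_2$, of $\Delta-1+N\lambda$ and $\Delta-1+\lambda$ bits, in which each of the $N$ databases stores $\Delta+\lambda$ bits and returns $\Delta+\lambda-1$ bits.
\end{lemma}

The idea is to place one bit on each edge, and to let the user skip the edges at one vertex. Skipping a left vertex still reveals all the left vertex sums, and likewise on the right. These sums leave $\lambda$ degrees of freedom that belong to neither message, one for each edge of $G$. Each of them is turned into message content by a product of two linear forms.

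\begin{proof}[Proof of Lemma~\ref{lem:code}]
Arithmetic is in $\F_2$.

\medskip\noindent\textit{Storage:}
A state consists of a vector $u\in\F_2^E$ of even weight, and of arbitrary bits $z_{g,n}$ for $g\in G$ and $1\le n\le N$. Database $n$ stores $(u_e)_{e\in E_n}$ and $(z_{g,n})_{g\in G}$. Define the vertex sums
\[
a_j=\sum_{e\in\partial j}u_e\quad(j\in J),\qquad b_i=\sum_{e\in\partial i}u_e\quad(i\in I).
\]
Both $a$ and $b$ have even weight. For $g=(j,i)\in G$, let $J_g$ be the set of neighbors of $i$ other than $j$, and put
\[
p_g=a_j,\qquad q_g=\sum_{j'\in J_g}a_{j'} .
\]
For every edge $e=(j',i')$, define the coefficient
\begin{equation}\label{eq:twist}
f_{g,e}=q_g\,\mathbf 1[j'=j]+p_g\,\mathbf 1[j'\in J_g]+p_g\,\mathbf 1[i'=i].
\end{equation}
These coefficients depend on the state only through $a$. The messages associated with the state are $M_1=(a,(c_{g,n})_{g,n})$ and $M_2=(b,(d_g)_g)$, where
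\[
c_{g,n}=z_{g,n}+\sum_{e\in E_n}f_{g,e}u_e,\qquad d_g=\sum_{n=1}^Nz_{g,n}+p_gq_g+u_g .
\]
They have the stated lengths.

\medskip\noindent\textit{Encoding:}
For $g=(j,i)$, \eqref{eq:twist} gives $\sum_{e\in E}f_{g,e}u_e=q_gp_g+p_gq_g+p_gb_i=p_gb_i$. Therefore
\[
u_g=d_g+\sum_nc_{g,n}+p_g(q_g+b_i),
\]
and the messages determine $u$ outside the spanning tree. The vertex sums then determine $u$ on the tree, by removing leaves one at a time. Finally the bits $c_{g,n}$ determine the bits $z_{g,n}$. So the map from states to message pairs is injective. A state has $N\Delta-1+N\lambda$ free bits, which equals the total message length $2\Delta-2+\lambda+N\lambda$. The map is thus a bijection, and the encoder is its inverse.

\medskip\noindent\textit{Retrieval:}
The user draws a vertex $v$ uniformly from $J$ if it wants $M_1$, and uniformly from $I$ if it wants $M_2$. Let $e_n$ be the edge of $E_n$ at $v$.
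\begin{itemize}
\item In the first round, database $n$ receives $e_n$ and returns $u_e$ for all $e\in E_n\setminus\{e_n\}$.
\item In the second round, it receives $(f_{g,e_n})_{g\in G}$ and returns $y_{g,n}=z_{g,n}+f_{g,e_n}u_{e_n}$ for all $g\in G$.
\end{itemize}
We must check that the user can form the second-round queries, and that it can decode. Call a quantity \emph{known} if it is determined by $v$ and the first-round answers. Every $u_e$ with $e\notin\partial v$ is known. Since $u$ has even weight, $\sum_{e\in\partial v}u_e$ is known too.

Suppose that $v\in J$. Then $a$ is known, and so is every $f_{g,e}$. The user recovers $M_1$ from
\[
c_{g,n}=y_{g,n}+\sum_{e\in E_n\setminus\{e_n\}}f_{g,e}u_e .
\]

Suppose that $v\in I$. Then $b$ is known. For $j'\in J$, the sum $a_{j'}+u_{(j',v)}$ is known if $j'$ is adjacent to $v$, and $a_{j'}$ itself is known otherwise. Fix $g=(j,i)\in G$. We have
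\[
d_g=\sum_ny_{g,n}+R_g,\qquad\text{where}\quad R_g=p_gq_g+u_g+\sum_{e\in\partial v}f_{g,e}u_e .
\]
It suffices to show that $R_g$ and the coefficients $f_{g,e}$ with $e\in\partial v$ are known. There are three cases.
\begin{enumerate}
\item \emph{The vertex $v$ is not adjacent to $j$.} Then $p_g$ and $u_g$ are known. Let $D$ be the set of edges from $J_g$ to $v$. The coefficient is $p_g$ on $D$ and zero on the rest of $\partial v$. Moreover
\[
R_g=p_g\Big(q_g+\sum_{e\in D}u_e\Big)+u_g,
\]
and the bracket is known.

\item \emph{The vertex $v$ is adjacent to $j$, and $v\ne i$.} No vertex of $J_g$ is adjacent to $v$, because there is no four-cycle. So $q_g$ is known, as is $u_g$. The coefficient is $q_g$ on the edge $(j,v)$ and zero on the rest of $\partial v$. Moreover
\[
R_g=q_g\big(p_g+u_{(j,v)}\big)+u_g,
\]
and the bracket is known.

\item \emph{The vertex $v$ is $i$.} The coefficient is $p_g+q_g$ on the edge $g$ and zero on the rest of $\partial v$. The sum $p_g+q_g$ contains each $u_e$ with $e\in\partial v$ exactly once, so it is known. Since $p_g^2=p_g$,
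\[
R_g=p_gq_g+u_g+(p_g+q_g)u_g=(p_g+q_g+1)(p_g+u_g),
\]
and both factors are known.
\end{enumerate}
Hence the user recovers $M_2$.

\medskip\noindent\textit{Privacy:}
Fix the state. The view of database $n$ is a function of $e_n$ alone, and it is the same function for both messages. Since $E_n$ is a perfect matching, $e_n$ is uniform on $E_n$ in both cases. This proves \eqref{eq:privacy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Use $K$ copies of the code of Lemma~\ref{lem:code}, indexed modulo $K$. Let $W_k$ consist of $M_1$ of copy $k$ and $M_2$ of copy $k-1$. To retrieve $W_k$, the user retrieves $M_2$ from copy $k-1$ and $M_1$ from every other copy, with independent keys. Correctness and privacy are inherited from the lemma. The message length is
\[
L=N(\Delta+\lambda)-1=(N-1)(N\Delta+1).
\]
The total storage is $K(L+1)$ and the total download is $K(L+1-N)$. Thus
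\[
\rho=\frac KL,\qquad \gamma=(N-1)\rho=\frac K{N\Delta+1}\ge\frac K{2N^3}.
\]
Space-sharing with the trivial code gives every smaller saving.
\end{proof}

For example, for $N=3$ and $K=2$ one can use the incidence graph of the Fano plane, which has $\Delta=7$. The code then has $L=44$ and $(\rho,\gamma)=(1/22,1/11)$.

\subsection{Outer Bounds}

The first outer bound allows any number of rounds. Its first part extends the bound of \cite{tian}, and its second part does not involve $N$.

\begin{thm}\label{thm:multi}
Under \eqref{eq:privacy}, every pair achievable with $r=\infty$ satisfies $\gamma\le(N-1)\rho$. If $\gamma>0$, it also satisfies
\begin{equation}\label{eq:uniform}
\rho\ge\frac\gamma2\exp\Big(-1-\frac{K(K-1)}{2\gamma}\Big).
\end{equation}
\end{thm}

The second outer bound is for one round, and makes no assumption of linearity.

\begin{thm}\label{thm:single}
Every pair achievable in one round satisfies, for every integer $t\ge0$,
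\begin{equation}\label{eq:single1}
\gamma\le t\rho+K\Big(1-\frac1K\Big)^t .
\end{equation}
If $N\ge K$, it also satisfies, for every integer $t\ge0$,
\begin{equation}\label{eq:single2}
(2^t-1)\big((N-1)\rho-\gamma\big)\ge t(N-1)\rho-N(K+\rho).
\end{equation}
\end{thm}

In the proofs we consider codes that achieve a given pair as $\epsilon\to0$, and we divide all entropies by $L$. The symbol $o(1)$ denotes a term that vanishes with $\epsilon$ when $N$, $K$, and $t$ are fixed. By Fano's inequality, $H(W_k|T^{[k]})=o(1)$.

Call a finite random variable $Z$ \emph{admissible} if $(W,Z)$ is independent of $\key$. For such a $Z$, define
\begin{gather*}
h(Z)=H(S|Z),\qquad s(Z)=\sum_nH(S_n|Z),\qquad \kappa(Z)=s(Z)-h(Z),\\
\eta_n(Z)=H(S_n|V_n^{[k]},Z),\qquad \mu_k(Z)=H(S|T^{[k]},Z).
\end{gather*}
By \eqref{eq:privacy}, the law of $(V_n^{[k]},W,Z)$ does not depend on $k$, and so neither does $\eta_n(Z)$. Clearly $\mu_k(Z)\le\sum_n\eta_n(Z)$. The quantities $\kappa$ and $\mu_k$ play the roles of the redundancy and the saving once $Z$ is given.

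The transcript is a function of $(S,\key)$. Hence $H(W_k|S)=H(W_k|S,\key)=o(1)$, and $H(S)\ge K-o(1)$. Given $\key$, the concatenated answers form a prefix-free code, so $I(S;T^{[k]})=H(T^{[k]}|\key)\le K-\gamma+o(1)$. Writing $\emptyset$ for a constant $Z$, we get
\begin{equation}\label{eq:start}
h(\emptyset)\le K,\quad s(\emptyset)\le K+\rho+o(1),\quad \kappa(\emptyset)\le\rho+o(1),\quad \mu_k(\emptyset)\ge\gamma-o(1).
\end{equation}

\begin{lemma}\label{lem:basic}
For any number of rounds, all $k$ and $n$, and all admissible $Z$,
\begin{align}
\sum_n\eta_n(Z)&\le\mu_k(Z)+\kappa(Z),\label{eq:b1}\\
H(S_n|V_n^{[k]},S_{-n})&=o(1),\label{eq:b2}\\
\eta_n(Z)&\le\kappa(Z)+o(1),\label{eq:b3}\\
\mu_k(Z)&\le(N-1)\kappa(Z)+o(1).\label{eq:b4}
\end{align}
The $o(1)$ terms are uniform in $Z$ and in the number of rounds.
\end{lemma}

\begin{proof}
The queries of a round are functions of $\key$ and the earlier answers. The chain rule over the rounds therefore gives
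\[
h(Z)-\mu_k(Z)=H(T^{[k]}|\key,Z)\le\sum_n\sum_{i\le r}H(A_{n,i}|Q_{n,\le i},A_{n,<i},Z).
\]
Since $A_{n,i}$ is a function of $(S_n,Q_{n,\le i})$, the inner sum is at most $I(S_n;V_n^{[k]}|Z)=H(S_n|Z)-\eta_n(Z)$. This proves \eqref{eq:b1}.

Next we use an argument that is standard in secret key agreement \cite{maurer}. Let $X$ be either $S_n$ or $W$. Each query to database $n$ is a function of $(S_{-n},\key)$ and the earlier part of $V_n^{[k]}$. Each of its answers is a function of $X$ and the earlier part of $V_n^{[k]}$. Conditioning on a function of either argument cannot increase a mutual information. Revealing $V_n^{[k]}$ one piece at a time thus yields
\begin{equation}\label{eq:discussion}
I(X;S_{-n},\key\,|\,V_n^{[k]},Z)\le I(X;S_{-n},\key\,|\,Z)=I(X;S_{-n}|Z).
\end{equation}

Taking $X=W$ and $Z=S_{-n}$ gives $I(W;\key|V_n^{[k]},S_{-n})=0$. As $T^{[k]}$ is a function of $(V_n^{[k]},S_{-n},\key)$, it follows that $H(W_k|V_n^{[k]},S_{-n})=o(1)$. By \eqref{eq:privacy}, this remains true with the view for any other request in place of $V_n^{[k]}$. Summing over the messages gives $H(W|V_n^{[k]},S_{-n})=o(1)$, which proves \eqref{eq:b2}.

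By \eqref{eq:b2}, and \eqref{eq:discussion} with $X=S_n$,
\[
\eta_n(Z)\le I(S_n;S_{-n}|V_n^{[k]},Z)+o(1)\le I(S_n;S_{-n}|Z)+o(1)\le\kappa(Z)+o(1).
\]
This is \eqref{eq:b3}. Finally, \eqref{eq:b2} gives $\mu_k(Z)\le H(S_{-N}|T^{[k]},Z)+o(1)\le\sum_{n<N}\eta_n(Z)+o(1)$, and \eqref{eq:b4} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The cut-set bound follows from \eqref{eq:start} and \eqref{eq:b4}. For \eqref{eq:uniform} we may assume that $\rho\le\gamma$.

For $B\subseteq\{1,\ldots,N\}$ and $1\le k\le K$, put
\[
Z_{B,k}=\big((S_n)_{n\notin B},W_1,\ldots,W_k\big),\qquad \Lambda_{B,k}=\sum_n\eta_n(Z_{B,k}).
\]
For $k<K$, apply \eqref{eq:b1} to the request $k+1$. Since $H(W_{k+1}|T^{[k+1]})=o(1)$,
\[
\Lambda_{B,k}\le\kappa(Z_{B,k})+\mu_{k+1}(Z_{B,k+1})+o(1)\le\kappa(Z_{B,k})+\Lambda_{B,k+1}+o(1).
\]
At one end, $\Lambda_{B,K}=0$. At the other, using \eqref{eq:b1} in the last step,
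\[
\Lambda_{B,1}\ge\mu_1(Z_{B,1})\ge\mu_1(\emptyset)-\sum_{n\notin B}\eta_n(\emptyset)-o(1)\ge\sum_{n\in B}\eta_n(\emptyset)-\rho-o(1).
\]
Let $\kappa_k(b)$ and $h_k(b)$ be the averages of $\kappa(Z_{B,k})$ and $h(Z_{B,k})$ over the sets $B$ of size $b$. Since $\sum_n\eta_n(\emptyset)\ge\gamma-o(1)$, these inequalities give
\begin{equation}\label{eq:scale}
\sum_{k=1}^{K-1}\kappa_k(b)\ge\frac{b\gamma}N-\rho-o(1).
\end{equation}

For $n\in B$, the chain rule gives $H(S_n|Z_{B,k})=h(Z_{B,k})-h(Z_{B\setminus\{n\},k})$. Hence, for $b\ge2$,
\[
\frac{\kappa_k(b)}{b(b-1)}=\frac{h_k(b)}b-\frac{h_k(b-1)}{b-1}.
\]
Fix $1\le j\le N$. Divide \eqref{eq:scale} by $b(b-1)$, sum over $j<b\le N$, and use $h_k(N)\le K-k$. In the limit $\epsilon\to0$ we obtain
\[
\frac{K(K-1)}2\ge\gamma\ln\frac Nj-\frac{N\rho}j .
\]
Take $j=\lceil N\rho/\gamma\rceil\le N$. The cut-set bound gives $N\rho/\gamma\ge1$, so $j\le2N\rho/\gamma$. The right side is then at least $\gamma\ln(\gamma/(2\rho))-\gamma$, which proves \eqref{eq:uniform}.
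\end{proof}

For single-round codes we reveal side information in steps. Each step removes a large part of the entropy, does not increase the redundancy, and costs only a little of the saving.

\begin{lemma}\label{lem:copy}
Consider a single-round code. Fix an admissible $Z$, a message index $k$, any numbering of the databases, and $\nu\le N$. There is an admissible $Z'$ such that
\begin{align}
\kappa(Z')&\le\kappa(Z),\label{eq:c1}\\
s(Z')&\le h(Z)-H(W_k|Z)+\sum_{n>\nu}H(S_n|Z)+o(1),\label{eq:c2}\\
\mu_{k'}(Z)-\mu_{k'}(Z')&\le\sum_{n\le\nu}\eta_n(Z)-H(S_1,\ldots,S_\nu|T^{[k]},Z)+o(1)\quad\text{for all }k'.\label{eq:c3}
\end{align}
The $o(1)$ terms are uniform in $Z$.
\end{lemma}

\begin{proof}
For $n\le\nu$, put $U_n=(W_k,S_1,\ldots,S_{n-1})$. Given $(W,Z,\key)$, draw $\tilde U_1,\ldots,\tilde U_\nu$ independently, with $\tilde U_n$ drawn from the channel $P_{U_n|S_n,Z}$. Write $\tilde U$ for this tuple and let $Z'=(Z,\tilde U)$. Then $Z'$ is admissible, and
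\begin{equation}\label{eq:samelaw}
(S_n,Z,\tilde U_n)\text{ has the same law as }(S_n,Z,U_n).
\end{equation}

By the conditional independence of the copies,
\[
I(S;\tilde U|Z)=H(\tilde U|Z)-\sum_{n\le\nu}H(\tilde U_n|S_n,Z)\le\sum_{n\le\nu}I(S_n;\tilde U_n|Z)\le\sum_nI(S_n;\tilde U|Z).
\]
This is \eqref{eq:c1}. By \eqref{eq:samelaw} and the chain rule,
\[
\sum_{n\le\nu}H(S_n|Z')\le\sum_{n\le\nu}H(S_n|Z,U_n)\le H(S|W_k,Z)=h(Z)-H(W_k|Z)+H(W_k|S,Z).
\]
The last term is $o(1)$, which proves \eqref{eq:c2}.

Since $T^{[k']}$ is a function of $(S,\key)$, the conditional independence also gives
\begin{align*}
\mu_{k'}(Z)-\mu_{k'}(Z')&=H(\tilde U|T^{[k']},Z)-\sum_{n\le\nu}H(\tilde U_n|S_n,Z)\\
&\le\sum_{n\le\nu}I(S_n;\tilde U_n|V_n^{[k']},Z)=\sum_{n\le\nu}\big(\eta_n(Z)-\eta_n(Z,\tilde U_n)\big).
\end{align*}
In a single-round code, the query to database $n$ is independent of $(W,Z')$, and the answer is a function of this query and $S_n$. So \eqref{eq:samelaw} implies $\eta_n(Z,\tilde U_n)=\eta_n(Z,U_n)$. This is the only step that fails for two rounds. Finally,
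\begin{align*}
\sum_{n\le\nu}\eta_n(Z,U_n)&\ge\sum_{n\le\nu}H(S_n|T^{[k]},Z,W_k,S_1,\ldots,S_{n-1})\\
&\ge H(S_1,\ldots,S_\nu|T^{[k]},Z)-H(W_k|T^{[k]}),
\end{align*}
which proves \eqref{eq:c3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Start from $Z_0=\emptyset$, and obtain $Z_{i+1}$ from $Z_i$ by Lemma~\ref{lem:copy}. At each step choose $k$ with $H(W_k|Z_i)\ge h(Z_i)/K$, which is possible because $S$ is a function of $W$. By \eqref{eq:start} and \eqref{eq:c1}, we have $\kappa(Z_i)\le\rho+o(1)$ throughout.

For \eqref{eq:single1}, take $\nu=N$. Then \eqref{eq:c2} gives
\[
h(Z_{i+1})\le s(Z_{i+1})\le(1-1/K)\,h(Z_i)+o(1),
\]
while \eqref{eq:c3} and \eqref{eq:b1} give $\mu_1(Z_i)-\mu_1(Z_{i+1})\le\rho+o(1)$. After $t$ steps,
\[
\gamma-t\rho-o(1)\le\mu_1(Z_t)\le h(Z_t)\le K(1-1/K)^t+o(1).
\]
Letting $\epsilon\to0$ proves \eqref{eq:single1}.

For \eqref{eq:single2}, take $\nu=N-1$ instead. At each step, number the databases so that $H(S_N|Z_i)\le s(Z_i)/N$. Put
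\[
\Gamma_i=(N-1)\rho-\min_{k'}\mu_{k'}(Z_i).
\]
By \eqref{eq:b2} and \eqref{eq:b3}, the right side of \eqref{eq:c3} is at most $(N-1)\rho-\mu_k(Z_i)+o(1)\le\Gamma_i+o(1)$. Hence $\Gamma_{i+1}\le2\Gamma_i+o(1)$, and so
\[
\Gamma_i\le2^i\big((N-1)\rho-\gamma\big)+o(1).
\]
Since $K\le N$, inequalities \eqref{eq:c2} and \eqref{eq:b4} give
\begin{align*}
s(Z_{i+1})&\le\frac{N-1}Nh(Z_i)+\frac1Ns(Z_i)+o(1)=s(Z_i)-\frac{N-1}N\kappa(Z_i)+o(1)\\
&\le s(Z_i)-\frac{(N-1)\rho-\Gamma_i}N+o(1).
\end{align*}
Sum this over $0\le i<t$, and use $s(Z_t)\ge0$ and $s(Z_0)\le K+\rho+o(1)$. Letting $\epsilon\to0$ proves \eqref{eq:single2}.
\end{proof}

\subsection{Comparison of the Bounds}

The inner and outer bounds agree on a segment.

\begin{corollary}\label{cor:exact}
Let $0<\gamma\le K/(2N^3)$, or let $N=K=2$ and $0<\gamma\le1/3$. Under \eqref{eq:privacy},
\[
\rho_2(\gamma)=\rho_\infty(\gamma)=\frac\gamma{N-1}.
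\]
If moreover $N\ge K$, then $\rho_1(\gamma)>\rho_2(\gamma)$.
\end{corollary}

\begin{proof}
The equalities follow from Theorems~\ref{thm:inner} and~\ref{thm:multi}, and from space-sharing the code of Section~\ref{sec:special} with the trivial code. At $\rho=\gamma/(N-1)$, the left side of \eqref{eq:single2} is zero, while the right side is positive for a sufficiently large $t$. For this $t$, the inequality fails on a neighborhood of that value of $\rho$. Smaller values of $\rho$ are excluded by the cut-set bound.
\end{proof}

In particular, for $N=K=2$ the multiround tradeoff is the line $\bar\alpha+\bar\beta=2$ for $5/6\le\bar\beta\le1$. The gap between one round and two grows almost linearly with the number of databases.

\begin{corollary}\label{cor:gain}
For every $N\ge2$ and $0<\gamma\le K$,
\begin{equation}\label{eq:rho1}
\rho_1(\gamma)\ge\frac\gamma{2\lceil K\ln(2K/\gamma)\rceil}.
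\end{equation}
Consequently, for $N>K$ and $\gamma=K/(2N^3)$,
\[
\frac{N-1}{2\lceil K\ln(4N^3)\rceil}\;\le\;\frac{\rho_1(\gamma)}{\rho_2(\gamma)}\;\le\;\frac{2(N-1)}{K-1}.
\]
\end{corollary}

\begin{proof}
With $t=\lceil K\ln(2K/\gamma)\rceil$, the last term of \eqref{eq:single1} is at most $\gamma/2$. This gives \eqref{eq:rho1}. The bounds on the ratio follow from \eqref{eq:rho1}, \eqref{eq:suntian}, and Corollary~\ref{cor:exact}.
\end{proof}

The separation persists when each scheme may choose its own number of databases. Fix $K$ and let $\gamma\to0$. With $N=\lfloor(K/(2\gamma))^{1/3}\rfloor$ databases, Theorem~\ref{thm:inner} gives two-round codes of redundancy $O(\gamma^{4/3})$. By \eqref{eq:rho1}, single-round codes need redundancy $\Omega(\gamma/\log(1/\gamma))$ for every $N$.

\section{Conclusion}

We have determined the multiround storage-retrieval tradeoff on a segment at the minimum-storage end, for all $N,K\ge2$, when privacy must hold for every realization of the messages. Explicit two-round quadratic codes are optimal there. For $N\ge K$ they outperform every single-round code, and for fixed $K$ their advantage in redundancy at the end of the segment grows linearly in $N$, up to a logarithmic factor. Interaction is therefore a resource in its own right, which non-linear storage and vanishing error cannot replace.

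Several questions remain open. We do not know how far the cut-set segment extends, even for $N=K=2$. With unlimited databases and fixed $K$, the least multiround redundancy lies between $\exp(-O(1/\gamma))$ and $O(\gamma^{4/3})$, and a third round may or may not reduce it. It is also open whether the logarithm in \eqref{eq:rho1} is necessary.

\end{document}
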